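\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{PITR: A trust region method for Pareto improvement that is near-optimal for every group structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-objective problems whose objectives are weighted averages of the same $N$ smooth nonconvex losses, such as the training errors of overlapping groups in one data set. The goal is an $\varepsilon$-Pareto critical point at which no objective is worse than at the starting point. For every family of groups we determine, up to logarithms, how many gradient evaluations a randomized method needs. The answer is $N+P\varepsilon^{-2}+W^{2/3}\varepsilon^{-4/3}$, where $P\le\sqrt N$ is the largest $\ell_{2/3}$ quasi-norm of a mixture of the groups and $W\le N^{3/2}$ is a weighted Rademacher complexity of the family. The number of objectives does not enter the logarithms and may be exponential in $N$. In particular, for small $\varepsilon$, protecting any collection of groups needs no more gradients, up to logarithms, than reaching a stationary point of the average loss. The upper bound is attained by a trust region method that shares samples among all objectives and uses no function values.
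\end{abstract}

\section{Introduction}
A model with a small average loss may serve some groups of the population badly. A natural remedy is to treat the loss of each group as a separate objective. Given losses $\ell_1,\dots,\ell_N:\R^n\to\R$ and probability vectors $a^1,\dots,a^q\in\R^N$, this leads to
\begin{equation}\label{mop}
\min_{x\in\R^n}\,(f_1(x),\dots,f_q(x))^T,\qquad f_i(x)=\sum_{j=1}^N a^i_j\ell_j(x).
\end{equation}
Unrelated objectives correspond to unit vectors $a^i$, and separate finite sums to disjoint supports.

Kreji\'c, Krklec Jerinki\'c and Rute\v{s}i\'c \cite{SMOP} proposed the stochastic trust region method SMOP and proved its almost sure convergence to Pareto criticality. SMOP aims to decrease the maximum of the objectives, but measures stationarity by the weaker Pareto marginal function $\omega$. Its analysis asks for an independent, accurate model of each objective, and its experiments split the data in two along one feature. In practice one would like to protect many splits and their intersections at once \cite{KNRW}. The groups then overlap and $q$ is huge. We ask what this costs.

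We keep the two criteria of \cite{SMOP}. Criticality alone says little, since a stationary point of $f_1$ is Pareto critical whatever happens to the other groups. If each objective is measured from its initial value, then decreasing the maximum supplies the missing requirement that no group ends up worse off.

Monotone descent methods \cite{FS,FVV} meet both requirements with $O(N\varepsilon^{-2})$ gradients of individual losses. Stochastic multi-gradient methods are studied in \cite{LV,Chen,ZYZ}. Their dependence on $q$ has been reduced by sampling objectives \cite{XBJ}, by periodic reweighting \cite{PSMGD} and by entropic reweighting \cite{CMJ}. The nonconvex stochastic rates in these works are rates for criticality. For $q$ separate finite sums of equal size, the best rate we know is the $O(N+\sqrt{qN}\varepsilon^{-2})$ of STIMULUS \cite{STIM}; see the recent comparison in \cite[Table 1]{Yang}. The maximum can also be minimized directly, by sampling from a softmax in the convex case \cite{CJJS}, or by a prox-linear method with $O(N+N^{4/5}\varepsilon^{-2})$ values and Jacobians \cite{ZX}, where the constants depend on the groups. For a single average, the optimal rate is $N+\sqrt N\varepsilon^{-2}$ \cite{SPIDER,PTJ}.

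\subsection{Contributions}
Let $L$ be the smoothness constant, let $\Delta$ bound the possible simultaneous improvement, and put $T=L\Delta/\varepsilon^2$. Our main result, Theorem \ref{main}, states that for \emph{every} choice of $a^1,\dots,a^q$ the optimal number of gradient evaluations is
\begin{equation}\label{rate}
N+PT+(WT)^{2/3}
\end{equation}
up to powers of $\log(NT)$, with $P$ and $W$ defined in \eqref{PW}. The first two terms are the cost of the hardest single weighted sum of the objectives. The third is the cost of integrating all objectives along one path accurately enough to see that none has increased. No bound on gradients, variances or iterates is assumed. Section \ref{examples} derives the following special cases.
\begin{center}
\begin{tabular}{ll}
\hline
Objectives & Gradient evaluations\\ \hline
arbitrary & $\tilde O(\sqrt N\,T+NT^{2/3})$\\
$q$ groups, each of size $\ge\eta N$ & $\tilde O\big(N+\sqrt N\,T+(\eta^{-1}\ln q)^{1/3}(NT)^{2/3}\big)$\\
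disjoint groups of sizes $N_i$ & $\tilde\Theta\big(N+\sqrt N\,T+\sum_i(N_iT)^{2/3}\big)$\\
$q$ unrelated objectives & $\tilde\Theta(\sqrt q\,T+qT^{2/3})$\\ \hline
\end{tabular}
\end{center}

The method takes the max-model step of \cite{SMOP}, but over all mixtures of objectives and with two offsets added to their values. The first offset makes the set of nearly active mixtures so small that one sparse sample models all their differences. The second is a \emph{repulsive} quadratic term, which ensures that the active mixture moves far only when all objectives decrease. Such offsets would be unacceptable if we wanted stationarity of the maximum. They are harmless here because any mixture with a small gradient certifies Pareto criticality.

Several tools are borrowed: perturbation smoothing from online learning \cite{ALST}, recursive gradient estimates \cite{SPIDER} arranged on a binary tree \cite{AFKT}, randomly rotated chains \cite{CDHS,ACDFSW}, and Bakhvalov's lower bound technique for quadrature \cite{Bak}.

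\section{Preliminaries}
Let $\A=\operatorname{conv}\{a^1,\dots,a^q\}$ and $f_a=\sum_ja_j\ell_j$ for $a\in\A$. We discard losses that have weight zero in every objective. Let $J(x)$ be the matrix with rows $\nabla\ell_j(x)$. Norms are Euclidean unless marked, and $\circ$ is the entrywise product. The marginal function \cite{FS} and the shifted scalarization are
\begin{align}
\omega(x)&=-\min_{\|d\|\le1}\max_i\ip{\nabla f_i(x)}{d}=\min_{a\in\A}\|\nabla f_a(x)\|,\label{marg}\\
\phi(x)&=\max_i\,(f_i(x)-f_i(x_0))=\max_{a\in\A}\,(f_a(x)-f_a(x_0)).\notag
\end{align}

\begin{assumption}\label{A1}
Each $\nabla\ell_j$ is $L$-Lipschitz, and $\phi\ge-\Delta$ on $\R^n$.
\end{assumption}

\begin{definition}
A point $x$ is an \emph{$\varepsilon$-solution} if $\phi(x)\le0$ and $\omega(x)\le\varepsilon$.
\end{definition}

Throughout, $T=L\Delta/\varepsilon^2\ge2$ and $\Lambda=\lceil\log_2(2^{13}NT)\rceil$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde O,\tilde\Theta$ hide powers of $\Lambda$ only. Let $h(y)=\max_{a\in\A}\ip ay$, and let $\sigma\in\{\pm1\}^N$ be uniformly distributed. Define
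\begin{equation}\label{PW}
P=\max_{a\in\A}\Big(\sum_ja_j^{2/3}\Big)^{3/2},\qquad
W=\inf_{\lambda\in\mathcal S}\E\,h(\lambda\circ\sigma),
\end{equation}
where $\mathcal S=\{\lambda>0:\sum_j\lambda_j^{-2/3}\le1\}$. One may read $\lambda_j^{-2/3}$ as the share of the budget spent on $\ell_j$. We have $1\le P\le\sqrt N$ and, taking $\lambda_j=N^{3/2}$, also $0\le W\le N^{3/2}$.

The function $\lambda\mapsto\E h(\lambda\circ\sigma)$ is convex and even in each coordinate, hence nondecreasing in each $|\lambda_j|$. For $a,a'\in\A$, Khintchine's inequality gives
\begin{equation}\label{khin}
\E h(\lambda\circ\sigma)\ge\tfrac12\E|\ip{a-a'}{\lambda\circ\sigma}|\ge\tfrac14\|\lambda\circ(a-a')\|.
\end{equation}

\subsection{Stochastic framework}
An algorithm knows $\A,x_0,L,\Delta,\varepsilon$. A \emph{query} $(x,j)$ returns $\nabla\ell_j(x)$. Queries may be adaptive and random, and other computation is not counted.

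\begin{definition}
$Q(\A,T)$ is the least $Q$ such that, in every dimension $n$, some algorithm making at most $Q$ queries returns an $\varepsilon$-solution with probability at least $9/10$ on every instance satisfying Assumption \ref{A1}.
\end{definition}

Rescaling $x$ and the losses shows that this number depends on $L,\Delta,\varepsilon$ only through $T$.

We amplify probabilities in the usual way \cite{NY}. Suppose that an estimate is within $\rho$ of its target, in a known seminorm, with probability at least $3/4$. Draw $8\Lambda$ independent copies and select one that is within $2\rho$ of more than half of them, or any copy if there is none. We call it a \emph{$\rho$-median}. By Hoeffding's inequality, more than half of the copies are within $\rho$ of the target with probability at least $1-2^{-\Lambda}$. In that case the $\rho$-median is within $3\rho$ of the target.

\begin{lemma}\label{vector}
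There is an absolute constant $C_1$ such that, for every compact $K\subset\R^N$ containing $0$ and all $B_1,\dots,B_N\in\R^n$,
\[
\E\sup_{u\in K}\Big\|\sum_j\sigma_ju_jB_j\Big\|\le C_1\,\E\sup_{u\in K}\sum_j\gamma_ju_j\|B_j\|,
\]
where the $\gamma_j$ are independent standard Gaussians.
\end{lemma}
\begin{proof}
Talagrand's comparison theorem \cite[Section 2.4]{Tal} states the following. If $(Y_u)$ is a centered Gaussian process and $\Prob(|X_u-X_{u'}|>t\|Y_u-Y_{u'}\|_{L^2})\le2e^{-t^2/2}$ for all $u,u'$ and $t>0$, then $\E\sup_{u,u'}|X_u-X_{u'}|\le C\,\E\sup_uY_u$. Take for $X_u$ and $Y_u$ the expressions under the two suprema. The hypothesis follows from the triangle inequality and Hoeffding's inequality in Hilbert space \cite{Pin}, and $X_0=0$.
\end{proof}

Let $\zeta\in\R^N$ have independent coordinates with density $\frac12e^{-|t|}$. Put $\psi(u)=e^{|u|}-1-|u|$, and note that $\psi(tu)\le t^2\psi(u)$ for $|t|\le1$.

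\begin{lemma}\label{laplace}
Let $\tau\in\R^N$ be positive and $H(y)=\E h(y+\tau\circ\zeta)$. If $\xi$ has independent centered coordinates with $\E\psi(\xi_j/\tau_j)\le\vartheta$ for all $j$, then
\[
\E H(y+\xi)\le H(y)+\vartheta H(0)\qquad\text{for all }y.
\]
\end{lemma}
\begin{proof}
Let $\pi(t)=\E(\zeta_1-t)_+=\frac12e^{-|t|}+(-t)_+$. Then $\pi''(t)=\frac12e^{-|t|}$, so $\pi''(t+u)\le e^{|u|}\pi''(t)$. Taylor's formula yields $\pi(t-u)\le\pi(t)-u\pi'(t)+\psi(u)\pi''(t)$. Taking $\xi$ independent of $\zeta$, we get
\[
\E(\zeta_j+\xi_j/\tau_j-t)_+\le\tfrac{1+\vartheta}2e^{-|t|}+(-t)_+\le\E((1+\vartheta)\zeta_j-t)_+ .
\]
Both variables are centered, so $\zeta_j+\xi_j/\tau_j$ precedes $(1+\vartheta)\zeta_j$ in the convex order. Replacing one coordinate at a time gives $\E H(y+\xi)\le\E h(y+(1+\vartheta)\tau\circ\zeta)$. The claim follows because $h$ is sublinear.
\end{proof}

\section{Algorithm}
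In this section and the next we rescale so that $L=1$, $\varepsilon=7$ and $\Delta=49T$. The trust region radius is then $1$. Fix $\lambda\in\mathcal S$ with $\E h(\lambda\circ\sigma)\le W+1$, and put
\[
\alpha=\Lambda^{-1}\min\{10^{-4},\ 1/\E\psi(120C_1\gamma_1)\}.
\]
The method runs in phases of length at most $s=1,2,4,\dots$. In a phase we use
\[
r_j=\min\Big\{s,\Big(\frac{\alpha\sqrt s\,\lambda_j}{\Lambda(W+1)}\Big)^{2/3}\Big\},\qquad
\tau_j=\sqrt s\,r_j^{3/2},\qquad \|u\|_r^2=\sum_jr_j^3u_j^2,
\]
together with $R=\sum_j1/r_j$, the function $H$ of Lemma \ref{laplace}, and its convex conjugate $H^*$.

By monotonicity, $\E h(\tau\circ\sigma)\le\alpha s/\Lambda$. Conditioning on the $|\zeta_j|$ gives $H(0)\le\E\max_j|\zeta_j|\cdot\E h(\tau\circ\sigma)$, and $\E\max_j|\zeta_j|\le1+\ln N\le\Lambda$. With \eqref{khin} and $\lambda\in\mathcal S$ we obtain, for $a,a'\in\A$,
\begin{equation}\label{param}
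H(0)\le\alpha s,\qquad\|a-a'\|_r^2\le16\alpha^2s,\qquad sR\le N+\big(\Lambda(W+1)s/\alpha\big)^{2/3}.
\end{equation}
Since $h\le H\le h+\alpha s$, the domain of $H^*$ is $\A$, and $-\alpha s\le H^*\le0$ there.

The iterates of a phase are $z_0,z_1,\dots$, and $J_t=J(z_t)$. For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$. We keep a table $G_t$ whose $j$th row is reset to $\nabla\ell_j(z_t)$ whenever $\lceil r_j\rceil$ divides $t$. Let $e_{t,j}$ be the $j$th row of $J_t-G_t$. Steps have length at most one, so $\|e_{t,j}\|\le r_j$, and $e_{t,j}=0$ if $r_j\le1$.

A \emph{sampled Jacobian} is obtained from $G_t$ by adding $r_je_{t,j}$ to row $j$ with probability $1/r_j$, independently for each $j$ with $r_j>1$. It costs at most $R$ queries on average. Given the past, its difference $B$ from $J_t$ has independent centered rows with
\begin{equation}\label{rows}
\|B_j\|\le r_j^2\le\tau_j,\qquad\E\|B_j\|^2\le r_j^3=\tau_j^2/s.
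\end{equation}

\medskip\noindent\textbf{Algorithm 1.}\\
\textit{(PITR: Pareto Improving Trust Region method)}
\begin{itemize}
\item[] Step 0. Evaluate $J(x_0)$. If $\omega(x_0)\le7$, return $x_0$. Otherwise set $z_0=x_0+d$ with $d$ optimal in \eqref{marg}, and set $s=1$.
\item[] Step 1. If $s>49T$, return $z_0$. Otherwise set $t=0$, $\nu_0=0$, $y_0=0\in\R^N$, and $b_{0,l}=a^1$ for $0\le l<\Lambda$.
\item[] Step 2. Let $w_t$ maximize over $\A$ the function
\[
U_t(a)=\ip a{y_t}-H^*(a)-9\Lambda\|a-a^1\|_r^2+\sum_{l=0}^{\Lambda-1}\|a-b_{t,l}\|_r^2 .
\]
Set $\Psi_t=U_t(w_t)$ and $\Gamma_t(a)=\Psi_t-U_t(a)$. Set $\kappa_t=\|w_t-w_{t^-}\|_r^2$, with $\kappa_0=0$.
\item[] Step 3. Compute the estimates $\hat J_t$ and $v_t$ described below, and form
\[
g_t(a)=v_t+\hat J_t^T(a-w_t),\qquad m_t(d)=\max_{a\in\A}\{\ip{g_t(a)}d-\tfrac14\Gamma_t(a)\}.
\]
\item[] Step 4. Let $d_t$ minimize $m_t$ over $\|d\|\le1$. If $m_t(d_t)\ge-5$, return $z_t$. Otherwise set $z_{t+1}=z_t+d_t$.
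\item[] Step 5. Draw a fresh sampled Jacobian $\tilde J_t$ at $z_t$. Set
\[
y_{t+1}=y_t+\tilde J_td_t,\qquad\nu_{t+1}=\nu_t+1+\kappa_t/4 .
\]
Set $b_{t+1,l}=w_t$ if $2^l$ divides $t$, and $b_{t+1,l}=b_{t,l}$ otherwise.
\item[] Step 6. If $\nu_{t+1}<s$, increase $t$ by one and go to Step 2. Otherwise take $z_{t+1}$ as the new $z_0$, double $s$, and go to Step 1.
\end{itemize}

In Step 3, $\hat J_t$ is a $\frac13$-median of sampled Jacobians in the seminorm
\[
\|B\|_{K_t}=\sup_{u\in K_t}\|B^Tu\|,\qquad K_t=\{a-w_t:a\in\A,\ \Gamma_t(a)\le4\}.
\]
The vector $v_t$ estimates $J_t^Tw_t$. We set $v_0=G_0^Tw_0$, which is exact. For $t\ge1$ put $k=t^-$ and $u=w_t-w_k$. Then
\[
J_t^Tw_t=J_k^Tw_k+G_t^Tu+\sum_j\chi_j,\qquad
\chi_j=w_{k,j}(\nabla\ell_j(z_t)-\nabla\ell_j(z_k))+u_je_{t,j}.
\]
Select each $j$ independently with probability
\begin{equation}\label{pj}
p_j=\min\{1,\ 12\Lambda(t-k)P^{1/3}w_{k,j}^{2/3}+(12\Lambda)^2\kappa_t/r_j\}
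\end{equation}
and sum $\chi_j/p_j$ over the selected indices. We let $v_t$ be $v_k+G_t^Tu$ plus a $\frac1{3\Lambda}$-median of such sums.

The vector $y_t$ estimates the change of the losses during the phase and replaces function values. The anchors $b_{t,l}$ remember the active mixture $w_t$ on every dyadic time scale. The counter $\nu_t$ charges both for iterations and for movement of $w_t$. Since $\nu_t\ge t$, a phase has at most $s$ iterations.

The next lemma shows that Step 2 is well defined and records the two properties of $\Gamma_t$ that we need.

\begin{lemma}\label{gap}
The maximizer $w_t$ exists and is unique. The function $\Gamma_t$ is convex and lower semicontinuous, and $\Gamma_t(a)\ge8\Lambda\|a-w_t\|_r^2$. If, given the past, $\xi$ satisfies the hypothesis of Lemma \ref{laplace}, then conditionally
\[
\E\max_{a\in\A}\{\ip{a-w_t}\xi-\Gamma_t(a)\}\le\vartheta\alpha s.
\]
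\end{lemma}
\begin{proof}
Apart from $-H^*$, the function $U_t$ consists of $-8\Lambda\|a\|_r^2$ and an affine term. So $U_t$ is strictly concave and upper semicontinuous on the compact set $\A$. Let $y'$ be the gradient of the quadratic and affine part at $w_t$. Optimality gives $y'\in\partial H^*(w_t)$, and
\[
\Gamma_t(a)=\big[H^*(a)+H(y')-\ip a{y'}\big]+8\Lambda\|a-w_t\|_r^2 .
\]
The bracket is nonnegative. The maximum in the statement is therefore at most $H(y'+\xi)-H(y')-\ip{w_t}\xi$. Now apply Lemma \ref{laplace} and \eqref{param}.
\end{proof}

\section{Convergence analysis}
Assumption \ref{A1} holds throughout. Lemmas \ref{matrix} and \ref{tracker} show that, with high probability,
\begin{equation}\label{accurate}
\|g_t(a)-\nabla f_a(z_t)\|\le2+\tfrac14\Gamma_t(a)\qquad\text{for all }a\in\A.
\end{equation}
This replaces full linearity of every model: a mixture may be modelled poorly in proportion to its distance from being active. Lemmas \ref{onestep} and \ref{phase} use the Lyapunov function $\Psi_t$ to control all true objectives. Lemma \ref{cost} counts the queries.

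\begin{lemma}\label{matrix}
Given the past, with probability at least $1-2^{-\Lambda}$,
\[
\|(\hat J_t-J_t)^T(a-w_t)\|\le1+\tfrac14\Gamma_t(a)\qquad\text{for all }a\in\A.
\]
\end{lemma}
\begin{proof}
Let $B$ be the error of one sampled Jacobian. Put $A=120C_1$ and $\xi_j=A\gamma_j\|B_j\|$. By \eqref{rows}, $\E\psi(\xi_j/\tau_j)\le\E\psi(A\gamma_1)/s\le1/(\alpha s)$. Lemma \ref{gap} gives $\E\sup_{u\in K_t}\ip u\xi\le4+1$. By symmetrization and Lemma \ref{vector},
\[
\E\|B\|_{K_t}\le2\,\E\sup_{u\in K_t}\Big\|\sum_j\sigma_ju_jB_j\Big\|\le\frac{10C_1}A=\frac1{12}.
\]
Thus $\|B\|_{K_t}\le\frac13$ with probability at least $\frac34$, and $\|\hat J_t-J_t\|_{K_t}\le1$ with probability at least $1-2^{-\Lambda}$. Since $\Gamma_t$ is convex and vanishes at $w_t$, the vector $(a-w_t)/(1+\frac14\Gamma_t(a))$ lies in $K_t$ for every $a\in\A$.
\end{proof}

\begin{lemma}\label{tracker}
Given the past, the median used for $v_t$ is within $1/\Lambda$ of $\sum_j\chi_j$ with probability at least $1-2^{-\Lambda}$. If this has occurred at all iterations of the phase up to $t$, then $\|v_t-J_t^Tw_t\|\le1$.
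\end{lemma}
\begin{proof}
We have $\|\chi_j\|\le(t-k)w_{k,j}+|u_j|r_j$. Hence $p_j=0$ forces $\chi_j=0$, and each sampled sum is unbiased. By \eqref{pj}, its variance is at most
\[
2\sum_{0<p_j<1}\Big(\frac{(t-k)^2w_{k,j}^2}{p_j^2}+\frac{u_j^2r_j^2}{p_j}\Big)
\le\frac2{(12\Lambda)^2}\Big(\frac{\sum_jw_{k,j}^{2/3}}{P^{2/3}}+1\Big)\le\frac1{(6\Lambda)^2}.
\]
By Chebyshev's inequality its error is at most $\frac1{3\Lambda}$ with probability at least $\frac34$, which gives the first claim. The error of $v_t$ is the sum of the median errors along $t,t^-,(t^-)^-,\dots$. Each link removes one nonzero binary digit, so there are at most $\Lambda$ links.
\end{proof}

For an iteration that reaches Step 5, define $\xi_t=(\tilde J_t-J_t)d_t$ and
\[
D_t=\max_{a\in\A}\{\ip a{J_td_t}-\tfrac12\Gamma_t(a)\},\qquad
\mathcal E_t=\max_{a\in\A}\{\ip{a-w_t}{\xi_t}-\tfrac14\Gamma_t(a)\}\ge0.
\]

\begin{lemma}\label{onestep}
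Every iteration that reaches Step 5 satisfies
\begin{equation}\label{lyap}
\Psi_{t+1}-\Psi_t\le D_t-\tfrac12\kappa_t+\mathcal E_t+\ip{w_t}{\xi_t},
\end{equation}
where $\Psi_{t+1}=\max_\A U_{t+1}$. If \eqref{accurate} holds, then either Step 4 returns $z_t$ and $\omega(z_t)\le7$, or the method continues and $D_t\le-3$.
\end{lemma}
\begin{proof}
For any $a,w,b$,
\[
\|a-w\|_r^2-\|a-b\|_r^2\le2\|a-w\|_r^2-\tfrac12\|w-b\|_r^2 .
\]
At most $\Lambda$ anchors are moved to $w_t$, and for $t\ge1$ one of them was equal to $w_{t^-}$. By Lemma \ref{gap}, moving the anchors changes $U_t(a)$ by at most $\frac14\Gamma_t(a)-\frac12\kappa_t$. Hence
\[
U_{t+1}(a)\le\Psi_t-\tfrac34\Gamma_t(a)+\ip a{J_td_t+\xi_t}-\tfrac12\kappa_t,
\]
which proves \eqref{lyap}.

Under \eqref{accurate}, $m_t(d)\le2+\max_i\ip{\nabla f_i(z_t)}d$ on the unit ball. So $m_t(d_t)\le2-\omega(z_t)$, and $m_t(d_t)\ge-5$ implies $\omega(z_t)\le7$. Inequality \eqref{accurate} also gives $D_t\le m_t(d_t)+2$, which settles the other case.
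\end{proof}

\begin{lemma}\label{phase}
Given the history before a phase, with probability at least $1-61\alpha$ all points $z_t$ generated in the phase satisfy
\[
f_a(z_t)-f_a(z_0)\le s+\sum_{k<t}\big(D_k+\tfrac12-\tfrac12\kappa_k\big)\qquad\text{for all }a\in\A.
\]
\end{lemma}
\begin{proof}
Set $\xi_k=0$ and $\mathcal E_k=0$ once the phase has stopped, and let $M_t=\sum_{k<t}\xi_k$. Smoothness gives $f_a(z_t)-f_a(z_0)\le\ip a{y_t-M_t}+t/2$. By \eqref{param} and the bounds on $H^*$, we have $\Psi_0\le\alpha s$ and $\ip a{y_t}\le\Psi_t+144\Lambda\alpha^2s$. Also $\alpha+144\Lambda\alpha^2\le\frac14$. After summing \eqref{lyap}, it remains to bound each of
\[
\sum_{k<t}\mathcal E_k,\qquad\sum_{k<t}\ip{w_k-a^1}{\xi_k},\qquad h(-M_t)+\ip{a^1}{M_t}
\]
by $s/4$ for all $t\le s$.

The matrix $\tilde J_k$ is drawn after $d_k$ is chosen. So, conditionally, $\xi_k$ has independent centered coordinates with $|\xi_{k,j}|\le\tau_j$ and $\E\xi_{k,j}^2\le\tau_j^2/s$.

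Lemma \ref{gap} applied to $4\xi_k$ gives $\E\mathcal E_k\le\psi(4)\alpha/4\le13\alpha$. By Markov's inequality, the first bound fails with probability at most $52\alpha$.

The second expression is a martingale whose increments have conditional variance at most $\|w_k-a^1\|_r^2\le16\alpha^2s$. By Kolmogorov's inequality, the second bound fails with probability at most $256\alpha^2\le\alpha$.

The third expression is a nonnegative submartingale. Applying Lemma \ref{laplace} $s$ times with $\vartheta=\psi(1)/s\le1/s$ bounds its final expectation by $\E H(-M_s)\le2\alpha s$. By Doob's inequality, the third bound fails with probability at most $8\alpha$.
\end{proof}

\begin{lemma}\label{cost}
The expected number of queries of Algorithm 1 is at most $C\Lambda^5(N+PT+(WT)^{2/3})$.
\end{lemma}
\begin{proof}
In one phase the table costs at most $N+sR$ queries, and the sampled Jacobians cost at most $C\Lambda sR$ on average. By \eqref{pj}, the conditional expected cost of $v_t$ is at most
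\[
C\Lambda\min\{N,\ \Lambda(t-t^-)P+\Lambda^2\kappa_tR\}.
\]
We use the first entry for the last iteration of the phase and the second entry for the others. Over those other iterations $\sum\kappa_t\le4s$ by Step 6, and $\sum_{0<t<s}(t-t^-)\le\Lambda s$. A phase thus costs at most $C\Lambda^3(N+sP+sR)$ on average. Insert \eqref{param}, sum over the at most $\Lambda$ dyadic values $s\le49T$, and use $T^{2/3}\le PT$.
\end{proof}

\begin{theorem}\label{upper}
$Q(\A,T)\le C\Lambda^5\big(N+PT+(WT)^{2/3}\big)$.
\end{theorem}
\begin{proof}
There are at most $\Lambda$ phases and $98T$ iterations. The conclusions of Lemmas \ref{matrix}, \ref{tracker} and \ref{phase} therefore hold throughout, except with probability $196T2^{-\Lambda}+61\alpha\Lambda<0.04$. On this event \eqref{accurate} always holds, and Lemmas \ref{onestep} and \ref{phase} give
\[
\phi(z_t)\le\phi(z_0)+s-2\nu_t
\]
in every phase.

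We claim that every phase starts with $\phi(z_0)\le-s$. After Step 0, $\phi(z_0)\le-7+\frac12$. If the claim holds for a phase, then all its iterates have $\phi\le0$. If that phase ends in Step 6, its last point has $\phi\le-2s$, which is the claim for the next phase.

Since $\phi\ge-49T$, the method does not stop in Step 1. It stops in Step 0 or Step 4, and the output is an $\varepsilon$-solution by Lemma \ref{onestep}. Interrupting it after twenty times the bound of Lemma \ref{cost} adds at most $0.05$ to the failure probability.
\end{proof}

\section{Lower bounds}
Fix any $\A$, write $Q=Q(\A,T)$, and take $x_0=0$. We treat the three terms of \eqref{rate} in turn.

\begin{proposition}\label{lowN}
$Q\ge N/2$, even if queries also return $\ell_j(x)$.
\end{proposition}
\begin{proof}
Take $L=\varepsilon=1$ and $\ell_j(x)=\frac12(x-2)^2$ for all $j$. The output lies in $[1,3]$ with probability at least $0.9$. If $Q<N/2$, some $j$ is queried with probability less than $\frac12$. Choose $i$ with $a^i_j>0$ and add $4x/a^i_j$ to $\ell_j$. Now $f_i(x)=\frac12(x+2)^2$, so $\phi\ge-2$ everywhere and $\phi>0$ on $[1,3]$. The output still lies in $[1,3]$ with probability at least $0.4$, a contradiction.
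\end{proof}

The following device forces an algorithm to use a prescribed mixture.

\begin{lemma}\label{force}
Let $a^*\in\A$, let $\bar\ell_j$ have $L$-Lipschitz gradients, and put $\bar f=\sum_ja^*_j\bar\ell_j$. Suppose that $\bar f\ge\bar f(0)-\Delta$, and that $\|\nabla\bar\ell_j\|\le M/\sqrt N$ on $\{\bar f\le\bar f(0)\}$ for all $j$. Then the losses
\[
\ell_j(x,u)=\bar\ell_j(x)+M(u_j-\ip{a^*}u),\qquad u\in\R^N,
\]
satisfy Assumption \ref{A1}. Every $\varepsilon$-solution $(x,u)$ has $\bar f(x)\le\bar f(0)$ and $\|\nabla\bar f(x)\|\le2\varepsilon$.
\end{lemma}
\begin{proof}
We have $f_a(x,u)=\sum_ja_j\bar\ell_j(x)+M\ip{a-a^*}u$, so $\phi(x,u)\ge\bar f(x)-\bar f(0)$. If $\|\nabla f_a(x,u)\|\le\varepsilon$, then $M\|a-a^*\|\le\varepsilon$. On the sublevel set it follows that $\|\nabla\bar f(x)\|\le\varepsilon+\|a-a^*\|_1M/\sqrt N\le2\varepsilon$.
\end{proof}

In both applications $M$ is the same for all realizations of the random instance, so the added terms reveal nothing.

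For a single uniform average, the next bound is due to Peng, Tang and Jia \cite{PTJ}. We give a direct proof for general weights, using the chain and rotation technique of \cite{CDHS,ACDFSW}.

\begin{proposition}\label{lowP}
$Q\ge c\Lambda^{-3/2}PT$, even if queries also return $\ell_j(x)$.
\end{proposition}
\begin{proof}
Let $a^*$ attain $P$, and order the losses so that $a_1^*\ge a_2^*\ge\cdots$. Choose $k$ maximizing $k^{3/2}a_k^*$ and put $\mu=ka_k^*$. Then $(a^*_j)^{2/3}\le(\mu\sqrt k)^{2/3}/j$ for all $j$, so $\mu\sqrt k\ge\Lambda^{-3/2}P$.

\emph{The chain.} Fix a smooth nondecreasing $\theta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
\varphi(t)=\int_{-\infty}^t(1-\theta(|v|/2))\,dv,\qquad
\varphi_k(t)=\sqrt k\,\varphi(t/\sqrt k),\qquad
\beta(t)=\int_0^{-t}\theta(v)\,dv .
\]
Thus $0\le\varphi\le8$, $\varphi'=1$ on $[-2,2]$, $\beta\ge0$, and $\beta'-\varphi'\le-1$ on $(-\infty,2]$. Let $S\ge1$ and consider variables $y_{lj}$, with stages $l\le S$ and $j\le k$. Define $\Theta_0=1$, $\Theta_l=\theta(\frac4k\sum_j\theta(y_{lj}))$, and
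\begin{align*}
F&=\frac1{\sqrt k}\sum_{l,j}\big(\beta(y_{lj})-\Theta_{l-1}\varphi(y_{lj})\big),\\
F_j&=F+\sum_l\Theta_{l-1}\Big(\frac1{\sqrt k}\sum_{j'}\varphi_k(y_{lj'})-\sqrt k\,\varphi_k(y_{lj})\Big).
\end{align*}
Then $F=\frac1k\sum_jF_j$ and $F(0)-\inf F\le8\sqrt kS$. We need three more properties.

(a) The gradients of the $F_j$ are bounded by some $G=G(k,S)$, and $\|\nabla^2F_j\|\le C$. Indeed, $\Theta_{l-1}$ and its first two derivatives have norms $O(1)$, $O(k^{-1/2})$, $O(k^{-1})$. Its total coefficient in $F_j$ depends only on stage $l$, and the corresponding norms are $O(k)$, $O(\sqrt k)$, $O(1)$. Each stage occurs in at most two such products.

(b) If $\Theta_S<1$, then $\|\nabla F\|\ge1/\sqrt2$. To see this, take the first $l$ with $\Theta_l<1$. More than $k/2$ indices $j$ have $y_{lj}<2$. For each of them $\partial F/\partial y_{lj}\le-1/\sqrt k$, because $\Theta_{l-1}=1$, $\Theta_l$ is nondecreasing and $\varphi\ge0$.

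(c) Let $\mathcal K$ consist of all index pairs of the stages before $l$ and at most $k/4$ pairs of stage $l$. On the open set where all coordinates outside $\mathcal K$ lie in $(-1,1)$, we have $\Theta_l=\dots=\Theta_S=0$. There $F_j$ depends only on the coordinates in $\mathcal K\cup\{(l,j)\}$, since $\beta$ and $\varphi_k-\varphi$ are constant on $[-1,1]$.

\emph{Rotation.} Let $V\in\R^{n\times kS}$ be a uniformly random matrix with orthonormal columns. Put $D=\max\{G,64\sqrt kS\}$, $\Pi(x)=(1-\theta(\|x\|/D))x$, and
\[
\hat F_j(x)=F_j(V^T\Pi(x))+\frac{\|x\|^2}{512\sqrt kS},\qquad\hat F=\frac1k\sum_j\hat F_j .
\]
The map $\Pi$ and its first two derivatives are bounded by $2D$, $C$ and $C/D$. So $\nabla\hat F_j$ is $L_0$-Lipschitz for an absolute constant $L_0$. If $\hat F(x)\le\hat F(0)$, then $\|x\|\le64\sqrt kS$. If in addition $\Theta_S(V^T\Pi(x))=0$, then (b) gives $\|\nabla\hat F(x)\|\ge\frac1{\sqrt2}-\frac14>\frac25$.

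Consider an algorithm making fewer than $S\lceil k/4\rceil$ queries to the $\hat F_j$, and count its output as one more query. Split the queries into blocks of length $\lceil k/4\rceil$. For a query $(x,j)$ in block $l$, let $\mathcal K$ contain the earlier stages and the pairs $(l,j')$ with $j'$ queried earlier in this block. Modify the oracle so that it answers as if all columns of $V$ outside $\mathcal K\cup\{(l,j)\}$ were zero.

In the modified run, $x$ is determined by the random seed and the columns in $\mathcal K$. Given these, every other column is uniform on the unit sphere of a subspace of dimension at least $n-kS$. Its inner product with $\Pi(x)$ leaves $(-1,1)$ with probability at most $4D^2/(n-kS)$. For large $n$, with probability at least $\frac12$ this never happens. By (c), the modified and true runs then agree, in values as well as gradients, and the output has $\Theta_S=0$.

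\emph{Scaling.} Put $\varrho=5L_0\varepsilon/(\mu L)$ and $S=\lfloor\mu T/(200L_0\sqrt k)\rfloor$. Define
\[
\bar\ell_j(x)=\frac{a_k^*}{a_j^*}\cdot\frac{L\varrho^2}{L_0}\hat F_j(x/\varrho)\quad(j\le k),\qquad\bar\ell_j=0\quad(j>k).
\]
Then $\bar f(x)=\mu L\varrho^2\hat F(x/\varrho)/L_0$ satisfies the hypotheses of Lemma \ref{force}, and $\|\nabla\bar f\|\le2\varepsilon$ means $\|\nabla\hat F\|\le\frac25$. Hence $Q\ge Sk/4$, which also holds when $S=0$. This gives $Q\ge c\mu\sqrt k\,T-N/4$, and Proposition \ref{lowN} absorbs the last term.
\end{proof}

For the third term we need a point of $\A$ that is central however the algorithm divides its queries among the losses.

\begin{lemma}\label{center}
There is $a^*\in\A$ such that $h_*(y)=h(y)-\ip{a^*}y$ satisfies $\E h_*(m+\lambda\circ\sigma)\ge W$ for all $m\in\R^N$ and $\lambda\in\mathcal S$.
\end{lemma}
\begin{proof}
Since $\mathcal S$ is convex, so is the function $\Phi(m)=\inf_{\lambda\in\mathcal S}\E h(m+\lambda\circ\sigma)$. It satisfies $h\le\Phi\le h+W$ and $\Phi(0)=W$. Take $a^*\in\partial\Phi(0)$. Then $\ip{a^*}m\le\Phi(m)-W\le h(m)$ for all $m$. This proves both the inequality and $a^*\in\A$.
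\end{proof}

We also use Borell's lemma \cite{Bor}: if $Y$ has a log-concave law, $\mathcal C$ is closed, convex and symmetric, and $\Prob(Y\in\mathcal C)\ge\frac34$, then $\Prob(Y\notin t\mathcal C)\le3^{-t/2}$ for $t\ge1$.

\begin{proposition}\label{lowW}
$Q+N+PT\ge c\Lambda^{-4/3}(WT)^{2/3}$.
\end{proposition}
\begin{proof}
Since $(WT)^{2/3}\le NT^{2/3}$, we may assume $T\ge32$ and $Q\le NT$. Take $L=\varepsilon=1$, $\Delta=T$, $X=T/10$, and $a^*$ from Lemma \ref{center}. Put $n_j^0=1+TP^{1/3}(a_j^*)^{2/3}$, so that
\begin{equation}\label{n0}
\sum_jn_j^0\le N+PT,\qquad\sum_j(a_j^*/n_j^0)^2\le T^{-2}.
\end{equation}

\emph{The instance.} Level $l$ divides $[0,X)$ into $2^l$ equal half-open cells. Let $\mathcal I_j$ contain the cells of all levels $0\le l<\Lambda$ with $2^l\ge n_j^0$. Let the coefficients $\chi_{j,I}$ be independent and uniform on $[-1,1]$. Define functions on $\R$ by $\ell_0(0)=b_j(0)=0$ and
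\[
\ell_0'(x)=\min\{0,-4+\tfrac12(x-X)_+\},\qquad
b_j'(x)=\frac1{2\Lambda}\sum_{I\in\mathcal I_j}\chi_{j,I}\operatorname{dist}(x,\R\setminus I).
\]
The derivatives of $\bar\ell_j=\ell_0+b_j$ are $1$-Lipschitz and bounded by $4+X$. Form the losses of Lemma \ref{force} with $M=\sqrt N(4+X)$.

For fixed $x$, the sum $\sum_ja_j^*b_j'(x)$ is a linear form in the $\chi_{j,I}$. By \eqref{n0}, its squared coefficients add up to at most $1/(1200\Lambda^2)$. As a function of $x$ it is piecewise linear with at most $2^\Lambda+1$ breakpoints, and it vanishes outside $[0,X]$. By Hoeffding's inequality it lies in $[-1,1]$ everywhere, with probability at least $0.99$.

On that event $\bar f'\in[-5,-3]$ on $(-\infty,X]$, and $\bar f\ge-5X-16\ge-T$. So the instance satisfies Assumption \ref{A1}, and every $\varepsilon$-solution $(x,u)$ has $x>X$. At such a point, with $b=(b_1,\dots,b_N)$,
\[
\phi(x,u)=\bar f(x)+h_*(b(X)+Mu).
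\]
Consequently the output satisfies
\begin{equation}\label{safe}
h_*(b(X)+Mu)\le T
\end{equation}
with overall probability at least $0.89$.

\emph{What remains unknown.} On a query to $\ell_j$ at $(x,u)$, reveal all $\chi_{j,I}$ with $x\in I$. These determine the answer, and there is at most one per level. Fix a seed and a transcript under which \eqref{safe} has conditional probability at least $0.89$. The unrevealed coefficients are still independent and uniform. Hence $b(X)+Mu=m+Y$, where $m$ is fixed and $Y$ is log-concave, with independent symmetric coordinates and $|Y_j|\le X^2$.

Let $n_j$ be the number of queries to $\ell_j$. Put $k_j=n_j+n_j^0$ and $K=\sum_jk_j$, so that $K\le Q+N+PT\le3NT$. The level with $2k_j\le2^l<4k_j$ occurs in $\mathcal I_j$ and has at least $k_j$ unrevealed cells. Each of them enters $Y_j$ with weight $(X2^{-l})^2/(8\Lambda)$. By the inequalities of Jensen and Khintchine,
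\begin{equation}\label{unknown}
\E|Y_j|\ge cT^2k_j^{-3/2}/\Lambda .
\end{equation}

\emph{Comparison with $W$.} The set $\mathcal C=\{y:h_*(m+y)\le T,\ h_*(m-y)\le T\}$ is closed, convex and symmetric, and $\Prob(Y\in\mathcal C)\ge0.78$. In particular $0\in\mathcal C$, so $h_*(m)\le T$. Put $t=4\Lambda$. Since $h_*(y)\le2\|y\|_\infty$, Borell's lemma gives
\[
\E h_*(m+Y/t)\le T+2X^29^{-\Lambda}\le2T.
\]
On the other hand, by \eqref{unknown} the vector $(\E|Y_j|/t)_j$ equals $\varrho\lambda$ for some $\lambda\in\mathcal S$, where $\varrho=cT^2K^{-3/2}\Lambda^{-2}$. Conditioning on the signs of the $Y_j$, and using Jensen's inequality and Lemma \ref{center}, we get
\[
\E h_*(m+Y/t)\ge\varrho\,\E h_*(m/\varrho+\lambda\circ\sigma)\ge\varrho W .
\]
Therefore $K^{3/2}\ge cWT/\Lambda^2$, which is the claim.
\end{proof}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for every family $a^1,\dots,a^q$ and every $T\ge2$,
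\[
c\Lambda^{-3}\le\frac{Q(\A,T)}{N+PT+(WT)^{2/3}}\le C\Lambda^5 .
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{upper}. Propositions \ref{lowN} and \ref{lowP} give $N+PT\le C\Lambda^{3/2}Q$. Proposition \ref{lowW} then gives $(WT)^{2/3}\le C\Lambda^{17/6}Q$.
\end{proof}

\section{Application to group structures}\label{examples}
For $q=1$ we have $W=0$. So $N+PT$ is, up to logarithms, the complexity of the hardest single objective $f_a$ with $a\in\A$. Below, the objective of a \emph{group} is the mean of the losses in it.

\begin{corollary}\leavevmode
\begin{itemize}
\item[a)] For every family, $Q=\tilde O(\sqrt N\,T+NT^{2/3})$. This is $\tilde O(\sqrt N\,T)$ when $T\ge N^{3/2}$.
\item[b)] For $q$ possibly overlapping groups, each of size at least $\eta N$,
\[
Q=\tilde O\big(N+\sqrt N\,T+(\eta^{-1}\ln q)^{1/3}(NT)^{2/3}\big).
\]
\item[c)] For a partition into $q\ge2$ groups of sizes $N_1,\dots,N_q$,
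\[
Q=\tilde\Theta\Big(N+\sqrt N\,T+\sum_i(N_iT)^{2/3}\Big).
\]
\item[d)] For even $N$ and the family of all groups of size $N/2$, the bound in a) is tight.
\end{itemize}
\end{corollary}
\begin{proof}
Part a) follows from $P\le\sqrt N$ and $W\le N^{3/2}$. For b), take $\lambda_j=N^{3/2}$ in the standard maximal inequality
\begin{equation}\label{massart}
\E h(\lambda\circ\sigma)\le\sqrt{2\ln q}\,\max_i\|\lambda\circ a^i\|.
\end{equation}
In c) and d) the uniform vector lies in $\A$, so $P=\sqrt N$.

For c), put $Z=\sum_iN_i^{2/3}$. Taking $\lambda_j=N_i^{1/2}Z^{3/2}$ on group $i$ in \eqref{massart} gives $W\le\sqrt{2\ln N}\,Z^{3/2}$. Conversely, for any $\lambda\in\mathcal S$, the sum of $\lambda_j^{-2/3}$ over some group $i$ is at most $N_i^{2/3}/Z$. By convexity $\|\lambda\circ a^i\|\ge Z^{3/2}$, and \eqref{khin} gives $W\ge Z^{3/2}/4$.

For d), split the indices into pairs and select from each pair the index with the larger $\lambda_j\sigma_j$. This gives $\E h(\lambda\circ\sigma)\ge\frac1{2N}\sum_j\lambda_j\ge\frac12N^{3/2}$ for every $\lambda\in\mathcal S$.
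\end{proof}

Since $(NT)^{2/3}\le N+\sqrt N\,T$, the bound in b) exceeds the cost of a single average by at most a factor of order $1+(\eta^{-1}\ln q)^{1/3}$, at every accuracy and up to logarithms. For equal groups, c) improves the leading term $\sqrt{qN}\,T$ of \cite{STIM} by a factor $\sqrt q$. For $N_i=1$ it replaces the $qT$ gradients of multi-objective steepest descent by $\sqrt q\,T+qT^{2/3}$.

\section{Conclusion}
We determined, up to logarithms and for every family of weighted finite sums, the number of gradients needed to reach an approximately Pareto critical point without harming any objective. The cost depends on the family through two geometric quantities of its convex hull, and its leading term as $\varepsilon\to0$ never exceeds that of the ordinary average loss.

The result has two limitations. First, it counts gradient evaluations only. Algorithm 1 stores $N$ gradients and assumes exact solutions of auxiliary problems that involve the known set $\A$ and the expectation $H$. We make no claim about running time and report no experiments. Second, the lower bound $(WT)^{2/3}$ is proved for gradient queries only. The terms $N+PT$ remain necessary when exact function values are available, so the method is near-optimal in that model too whenever they dominate. Whether function values can reduce the third term remains open.

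\end{document}
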